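# Optimal exact designs in smoothed polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to compute a provably optimal exact design on $n$ candidate points for a fixed regression model. This task is NP-hard already for two parameters. We show that it becomes polynomial when each candidate point is moved by a small independent random amount, and we identify all exceptions. For every analytic model, and for $D$-optimality and a wide class of minimax criteria including $A$-, $I$-, $G$-, $MV$- and $E$-optimality, the following dichotomy holds. If no optimal approximate design is supported on the whole design region, the exact problem can be solved in smoothed polynomial time, also under replication limits and a cost constraint. Otherwise, solving it on random candidate points is at least as hard as approximating lattice problems in the worst case. The key step is a polynomial bound on the number of designs whose information matrices are exposed on the outside of the set of all attainable information matrices. For many models, it yields a list of all admissible exact designs in expected polynomial time.

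## 1 Introduction

An exact design assigns an integer number of trials to each of $n$ candidate points. Methods that find an optimal exact design and prove its optimality include branch and bound (Welch, 1982), mixed-integer second-order cone programming (Sagnol and Harman, 2015) and mixed-integer linear programming (Harman and Rosa, 2023); see Ahadi and Paynabar (2026) for a recent integer programming approach to $G$-optimality. Harman and Rosa point out that running time confines such methods to small or medium-sized problems, and also that the number $m$ of parameters is usually small in applications. This raises a basic question. *For a fixed model, can optimal exact designs be computed in time polynomial in $n$ and in the number $N$ of trials?*

In the worst case they cannot, unless P = NP. The general problem is NP-hard (e.g., Černý and Hladík, 2012), and it remains so for $m=2$; see Section 5.3. The general polynomial-time algorithms that we know of are therefore approximation algorithms. They either round an optimal approximate design (Allen-Zhu et al., 2021; Nikolov et al., 2022; Lau et al., 2024) or exploit a constant dimension (Brown et al., 2024). Dynamic programming is exact, but it is polynomial only when the data are small integers; compare Berstein et al. (2008).

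In this paper, we answer the question in the framework of smoothed analysis (Spielman and Teng, 2004). The candidate points are chosen arbitrarily and are then perturbed at random, on a scale that may shrink like any fixed power of $1/n$. We prove that the exact problem can then be solved in polynomial time with high probability, unless some optimal *approximate* design has the whole design region as its support. In that exceptional case, an efficient algorithm would break the standard assumption of lattice-based cryptography. The complexity of the exact problem can thus be read off from the approximate theory.

The tractable side contains $D$-, $A$-, $I$- and $G$-optimality for every polynomial model with an intercept, in any number of factors. It also contains all our criteria for the logistic and Michaelis–Menten models. The hard side contains trigonometric regression on a full period.

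The closest earlier results concern integer programs with linear objectives. Beier and Vöcking (2006) and Röglin and Vöcking (2007) related their smoothed complexity to pseudopolynomial solvability. Röglin and Teng (2009), Moitra and O'Donnell (2012) and Brunsch and Röglin (2015) proved polynomial bounds on the expected number of Pareto optima for a fixed number of objectives. These theorems need the coefficients to be perturbed independently, which is impossible in a design problem. The information matrix of one trial has rank one, and in a one-factor model all its entries are functions of a single random number. Moreover, design criteria are not monotone in these entries.

Our key idea is to count what we call **exposed designs**, using the Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972). If many exposed designs have nearly the same information matrix, then they shatter a large set of candidate points. This forces many independent random sums to fall into thin sets at once, which is unlikely.

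The hardness result adapts two known ideas. One is the second-moment analysis of random number partitioning by Karmarkar et al. (1986). The other is the connection between such one-dimensional problems and worst-case lattice problems (Regev, 2004; Vafa and Vaikuntanathan, 2025).

The rest of this section fixes the setting. Section 2 treats exposed designs, and Section 3 gives the dichotomy. Extensions and examples follow in Sections 4 and 5, and Section 6 discusses limitations. The algorithm is specified in Appendix A, and the proofs are collected in Appendix B.

### 1.1 Notation

We write $\{1{:}n\}=\{1,\dots,n\}$, $A'$ for the transpose of $A$, $e_j$ for the $j$-th unit vector, and $\mathbf 1$ for the vector of ones. The symbols $\preceq$ and $\prec$ refer to the Loewner order. For a vector, $|\cdot|$ is the maximum norm, and $\operatorname{dist}$ is the corresponding distance. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, and the relative interior by $\operatorname{ri}$. The letters $c$ and $C$ denote positive constants that depend only on the model and the criterion; their values may change between occurrences.

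### 1.2 Optimal designs

The design region $X\subset\mathbb R^k$ is a compact box with nonempty interior. A trial at $x\in X$ has mean $f(x)'\beta$, where $\beta\in\mathbb R^m$ and $m\ge2$. The errors are uncorrelated and have equal variances. We assume that the components of $f$ are linearly independent and real-analytic on an open box containing $X$. Locally optimal design for a nonlinear model has the same form.

Put $H(x)=f(x)f(x)'$. An approximate design is a probability measure $\xi$ on $X$, with information matrix $\int H\,d\xi$. These matrices form the compact convex set $\mathcal M=\operatorname{conv}H(X)$. Let $\mathcal A$ be its affine hull, let $\mathcal V=\mathcal A-\mathcal A$, and let $p=\dim\mathcal A$. Thus $1\le p\le m(m+1)/2$.

Some $p$ entries of a matrix form a coordinate system on $\mathcal A$. Let $\pi$ be the linear map that selects these entries, scaled by a power of two so that
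$$h(x):=\pi(H(x))\in[-1,1]^p\qquad\text{for all }x\in X .$$

The criterion $\Phi$ is minimized and equals $+\infty$ unless its argument is positive definite. It is either $\Phi_D(M)=\det(M)^{-1/m}$ or
$$\Phi_{\mathfrak B}(M)=\max_{B\in\mathfrak B}\operatorname{tr}(B'M^{-1}B).$$
Here $\mathfrak B$ is a compact subanalytic set of matrices whose columns together span $\mathbb R^m$. Finite sets qualify, and they give the class of Harman and Rosa (2023). Analytic images of boxes and spheres qualify as well. The standard criteria arise as follows.

| Criterion | $A$ | $I$ | $G$ | $MV$ | $E$ |
|---|---|---|---|---|---|
| $\mathfrak B$ | $\{I_m\}$ | $\{(\int_XH\,dx)^{1/2}\}$ | $f(X)$ | $\{e_1,\dots,e_m\}$ | unit sphere |

All these criteria are convex and are locally Lipschitz on the positive definite matrices. Their sublevel sets in $\mathcal M$ are compact. We put $\Phi^*=\min_{\mathcal M}\Phi$, and we call the minimizers in $\mathcal M$ *optimal matrices*.

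Given candidate points $x_1,\dots,x_n\in X$, the set of permissible exact designs is
$$\mathcal D=\{d\in\mathbb Z^n:\ d\ge0,\ \mathbf 1'd=N,\ \ \underline d\le d\le\overline d,\ \ w'd\le w_0,\ \ Rd\le b\}.\tag{1}$$
The bounds $\underline d,\overline d$ cover binary designs, designs with replications and design augmentation. The costs $w$ and the budget $w_0$ are arbitrary rationals. The matrix $R$ has a fixed number $J$ of rows and integer entries of absolute value at most $n$; it can express, for instance, quotas for subregions. We denote the encoding length of (1) by $L$, and we put
$$M(d)=\frac1N\sum_{i=1}^nd_iH(x_i),\qquad y(d)=\pi(M(d))=\frac1N\sum_{i=1}^nd_ih(x_i).$$
A design $d\in\mathcal D$ is *optimal* if $\Phi(M(d))$ is finite and minimal over $\mathcal D$.

### 1.3 Perturbed candidate points

The model, the criterion and $J$ are fixed, and the degrees of our polynomial bounds depend on them. An adversary chooses $n$, $N$, the constraints (1), and $n$ probability densities on $X$ bounded by an integer $\phi\ge1$. The points $x_1,\dots,x_n$ are then drawn independently from these densities. For example, each $x_i$ may be uniform on a prescribed cube of side $\sigma$, in which case $\phi=\lceil\sigma^{-k}\rceil$.

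An algorithm is a Turing machine that receives (1) and $\phi$. At cost $t$, it may request an approximation within $2^{-t}$ of any $f(x_i)$, or of one of finitely many real constants depending only on the model and the criterion. Its guarantees must hold whichever valid approximations it receives.

The algorithm *solves* the problem if it prints a list of permissible designs that contains every optimal design. It then only remains to evaluate the criterion on this list. We separate this last step because the data are real numbers; Section 4.4 treats rational data. Our algorithms are correct for all candidate points, and randomness affects only their running time.

## 2 Exposed designs

The set $y(\mathcal D)\subset[-1,1]^p$ typically has exponentially many points. We will see that optimal designs usually correspond to points at which a small empty cone touches this set.

**Definition.** Let $0<\rho\le1$. A design $d\in\mathcal D$ is *$\rho$-exposed* if there is a vector $v$ with $|v|=1$ such that
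$$\operatorname{dist}\big(y(d)+tv,\ y(\mathcal D)\big)\ge\rho t\qquad\text{for all }t\in[0,\rho].$$

The definition involves no criterion. A $\rho$-exposed design remains exposed when $\rho$ is decreased, so we assume that $1/\rho$ is an integer.

A single vector $h(x_i)$ need not have a density; for $k=1$ it lies on a curve. Sums of boundedly many such vectors do have one. This is a consequence of standard estimates for oscillatory integrals.

**Lemma 1.** *There are positive integers $r$ and $C_0$, depending only on the model, with the following property. If $x_1,\dots,x_r\in X$ are independent with densities bounded by $\phi$, and $t_1,\dots,t_r$ are nonzero integers, then $\sum_jt_jh(x_j)$ has a density on $\mathbb R^p$ bounded by $\kappa:=C_0\phi^r$. If $f$ is a polynomial of degree $e$, one can take $r=2ep+1$.*

We next need a version of exposure that tolerates rounding. Let $\mathcal U=\{v\in\rho\mathbb Z^p:|v|=1\}$. For a finite nonempty $S\subset\mathbb R^p$ and $\varepsilon\ge0$, let $E_\varepsilon(S)$ be the set of all $y\in\mathbb R^p$ such that $\operatorname{dist}(y,S)\le\varepsilon$ and, for some $v\in\mathcal U$,
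$$\operatorname{dist}(y+tv,S)\ge\rho t/2-\varepsilon\qquad\text{for all }t\in[0,\rho].\tag{2}$$
Every unit vector is within $\rho/2$ of $\mathcal U$. Hence every $\rho$-exposed design satisfies $y(d)\in E_0(y(\mathcal D))$. Translating $S$ translates $E_\varepsilon(S)$ by the same vector.

**Lemma 2.**

*(a) If $y\in E_\varepsilon(S)$, $|\tilde y-y|\le\delta_1$, and the Hausdorff distance between $S$ and $\tilde S$ is at most $\delta_2$, then $\tilde y\in E_{\varepsilon+\delta_1+\delta_2}(\tilde S)$.*

*(b) If $y\in E_\varepsilon(S)$, $\tilde S\subseteq S$ and $\operatorname{dist}(y,\tilde S)\le\varepsilon$, then $y\in E_\varepsilon(\tilde S)$.*

*(c) If $S\subset[-1,1]^p$ and $\varepsilon\le1$, then $\operatorname{vol}E_\varepsilon(S)\le4\cdot18^p\rho^{-p-2}\varepsilon$.*

The bound in (c) does not depend on the number of points in $S$. This is what allows the following lemma, which is the central result of the section.

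**Lemma 3.** *Let $\mathcal D$ be any nonempty set of exact designs of size $N$, chosen before the candidate points are drawn. Put*
$$\Lambda=n(N+1),\qquad \frac1\varepsilon=24\cdot18^p\,\kappa N^p\Lambda^{3r}\rho^{-p-2}.\tag{3}$$
*Then the number $Z$ of designs $d\in\mathcal D$ with $y(d)\in E_\varepsilon(y(\mathcal D))$ satisfies*
$$\mathbb EZ\le2\Lambda^r(5/\varepsilon)^{2p}.$$

Since $1/\varepsilon$ is polynomial, we can round the vectors $h(x_i)$ to precision $\varepsilon/4$ and find all attainable rounded sums by dynamic programming. Most of these sums may represent exponentially many designs. We expand only the sums that pass the test (2), and Lemma 3 bounds the total number of designs behind them. The details are in Appendix A.

**Theorem 1 (Listing the exposed designs).** *There is an algorithm that, given $\rho$ and the constraints (1), prints a list of permissible designs containing all $\rho$-exposed designs. Its expected running time is polynomial in $n$, $N$, $\phi$, $1/\rho$ and $L$.*

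## 3 The dichotomy

### 3.1 Steep and flat problems

Optimality and exposure are linked by the following observation. The matrices in it need not be information matrices of any design.

**Lemma 4.** *Let $\Psi:\mathcal A\to\mathbb R\cup\{+\infty\}$ be convex, and let $d$ minimize $\Psi(M(\cdot))$ over $\mathcal D$ with a finite value. Let $z\in\mathbb R^p$ and $0<a\le1$. Suppose that $\Psi(P)<\Psi(M(d))$ for all $P\in\mathcal A$ with $|\pi(P)-z|\le a$. Then $d$ is $\rho$-exposed for $\rho=a/(1+|z|)$.*

This suggests two properties of a model and a criterion, both of which concern only the approximate theory.

- The problem is **steep** if $\Phi(P)<\Phi^*$ for some $P\in\mathcal A$.
- The problem is **flat** if some optimal approximate design has support $X$.

**Lemma 5.**

*(a) The problem is flat if and only if $\operatorname{ri}\mathcal M$ contains an optimal matrix. A flat problem is not steep.*

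*(b) Suppose that the problem is not steep, and let $M_*$ be an optimal matrix. Then there is a nonzero $Q\succeq0$ such that $f(x)'Qf(x)$ is constant on $X$ and*
$$\Phi(M)\ge\Phi^*+c\operatorname{tr}\big(Q(M-M_*)^2\big)\qquad\text{for all }M\in\mathcal M.\tag{4}$$
*For $\Phi_D$, we can take $Q=M_*^{-1}$. For $\Phi_{\mathfrak B}$, we can take $Q=M_*^{-1}WM_*^{-1}$, where $W$ is a convex combination of matrices $BB'$ with $B\in\mathfrak B$ and $\operatorname{tr}(B'M_*^{-1}B)=\Phi^*$.*

### 3.2 General criteria

The shortest independent vectors problem (SIVP) asks for $s$ linearly independent vectors of a given $s$-dimensional lattice such that the longest of them is as short as possible. A standard assumption in cryptography is that polynomial-size circuits cannot approximate SIVP within any fixed polynomial factor in the worst case.

**Theorem 2 (Dichotomy).** *Fix a model and a criterion as in Section 1.2.*

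*(i) If the problem is steep, it can be solved in expected time polynomial in $n$, $N$, $\phi$ and $L$.*

*(ii) If the problem is not flat, it can be solved by an algorithm with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$, its running time is bounded by a polynomial in $n$, $N$, $\phi$, $L$ and $1/\delta$.*

*(iii) If the problem is flat, there is a distribution $\mu$ on $X$ with a bounded density for which the following holds. Let $n=2N^{p+2}$ candidate points be drawn independently from $\mu$. Let $\mathcal D$ consist either of all binary designs of size $N$ or of all designs of size $N$. Suppose that a polynomial-time algorithm prints, with probability at least $N^{-O(1)}$, a list containing a design whose criterion value is within $2^{-N}$ of the optimum. Then polynomial-size randomized circuits approximate SIVP within the factor $s^4$ on all lattices of sufficiently large dimension $s$.*

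The guarantee in (ii) is smoothed polynomial time in the sense of Beier and Vöcking (2006). Under the lattice assumption, *the exact design problem is therefore solvable in smoothed polynomial time if and only if it is not flat*. Parts (i) and (ii) are unconditional.

### 3.3 $D$-, $A$-, $I$-, $G$-, $MV$- and $E$-optimality

Steepness can often be checked without finding an optimal approximate design.

**Theorem 3 (Conditions for steepness).**

*(a) Suppose that $f(X)$ lies on no ellipsoid centred at the origin. Then $D$-, $A$- and $I$-optimality are steep.*

*(b) Suppose that $f$ is analytic on $\mathbb R^k$, its first component is $1$, and every function $u'f$ that is bounded on $\mathbb R^k$ is constant. Then $D$-, $A$-, $I$- and $G$-optimality are steep. Moreover, $MV$- and $E$-optimality are steep unless $\Phi^*=1$.*

*(c) Suppose that $0\in\mathcal A$. Then all criteria of Section 1.2 are steep. This is the case if $f$ extends analytically to a connected open set on which $\inf\|f\|=0$.*

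Part (b) covers every polynomial model with an intercept.

## 4 Extensions

Theorem 1 does not refer to a criterion. It therefore also applies to problems outside the setting of Theorem 2.

### 4.1 All criteria at once

A design $d\in\mathcal D$ is *admissible* if no $\tilde d\in\mathcal D$ satisfies $M(\tilde d)\succeq M(d)$ and $M(\tilde d)\ne M(d)$.

**Theorem 4 (A polynomial complete class).** *If $0\in\mathcal A$, then a list containing all admissible designs can be computed in expected time polynomial in $n$, $N$, $\phi$ and $L$. In particular, the expected number of admissible exact designs is polynomial.*

This one list contains a minimizer of every criterion that is nonincreasing in the Loewner order. The criterion may be nonconvex and may be chosen after the candidate points are seen. The same holds if upper bounds on any number of other such criteria are imposed. The model $f(x)=x$, in which arbitrary regressors in $\mathbb R^m$ are perturbed directly, is a special case.

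### 4.2 Criteria defined by the candidate points

Harman and Rosa (2023) define $G$- and $I$-optimality through the candidate points rather than the region.

Consider first $\Psi(M)=\max_if(x_i)'M^{-1}f(x_i)$. Suppose that $G$-optimality on $X$ is steep. Its optimal value is $m$ (Kiefer and Wolfowitz, 1960), so $\Psi<m$ on a fixed ball in $\mathcal A$. On the other hand, $\Psi(M(d))\ge m$ for every design, because the prediction variances have average $m$ over its trials. By Lemma 4, the conclusion of Theorem 2(i) holds for $\Psi$.

Consider next $\Psi(M)=\operatorname{tr}(\bar HM^{-1})$, where $\bar H=n^{-1}\sum_iH(x_i)$. Assume the hypothesis of Theorem 3(a). It says that $\mathcal V^\perp$ contains no positive definite matrix, so by separation $\mathcal V$ contains a nonzero $\Delta\succeq0$.

Fix a covariance bound $U\ge1$, and suppose that $\bar H^{-1}\preceq UI_m$ and $M(d)^{-1}\preceq UI_m$ for a minimizer $d$. Within distance $c/U$ of $M(d)$, the eigenvalues of $-\nabla\Psi(M)=M^{-1}\bar HM^{-1}$ lie in $[c/U,CU^2]$. In that neighbourhood, $\Psi$ therefore decreases strictly in every direction $\Delta+F$ with $\|F\|\le c/U^3$. Hence $d$ is $(c/U^3)$-exposed, and Theorem 1 lists it in expected time polynomial also in $U$.

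### 4.3 Covariance constraints

Suppose that $0\in\mathcal A$, and add any number of constraints
$$\operatorname{tr}\big(G_lM(d)^{-1}\big)\le\gamma_l,\qquad\text{where }\|G_l\|\le1\text{ and }\gamma_l\ge\gamma\in(0,1].$$
The matrices $G_l$ may be indefinite. This covers the nonconvex bounds on absolute covariances proposed by Harman and Rosa (2023).

Let $d$ be optimal under these constraints, put $M=M(d)$, and suppose that $M^{-1}\preceq UI_m$ for a given $U\ge1$. Consider
$$\tilde M=(1+t)M+F,\qquad 0<t\le1,\quad\|F\|\le\frac{\gamma t}{2U^2}.$$
Then $\tilde M\succ M$, so $\Phi(\tilde M)<\Phi(M)$. Also $\|\tilde M^{-1}-M^{-1}/(1+t)\|\le U^2\|F\|$, which gives
$$\operatorname{tr}(G_l\tilde M^{-1})\le\frac{\gamma_l}{1+t}+\frac{\gamma t}2\le\gamma_l .$$
Thus no design in $\mathcal D$ has the information matrix $\tilde M$. Since $c/U\le|y(d)|\le1$, the design $d$ is $(c\gamma/U^2)$-exposed in the direction $y(d)/|y(d)|$. Theorem 1 lists it in expected time polynomial also in $U$ and $1/\gamma$.

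### 4.4 Finite precision

In the steep case, the algorithm reads only $O(\log(nN\phi))$ digits of each regressor. Suppose that the perturbed points are stored as rational points of $X$, with errors at most $c\varepsilon$. The rounded vectors in Appendix A can then be computed from the stored points so that they are valid for both sets of points. The list is therefore correct for the stored instance, and the bound on the running time is unchanged.

If $f$ is a polynomial with rational coefficients, and the criterion is $\Phi_D$ or has a finite rational $\mathfrak B$, the listed designs can be compared in exact arithmetic. We then obtain an exactly optimal design in expected polynomial time in the ordinary bit model.

## 5 Examples

### 5.1 Polynomial regression

For quadratic regression on $[-1,1]$, we have $|x^2-1/2|\le1/2$, so $(M^{-1})_{33}\ge4$ for all nonsingular $M\in\mathcal M$. By Theorem 3(b), all six standard criteria are steep.

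The straight-line model $f(x)=(1,x)'$ on $[-a,a]$ with $MV$-optimality displays every case of Theorem 2. Here $(M^{-1})_{11}\ge1$, and $(M^{-1})_{22}$ is the reciprocal of the variance of the design measure.

- For $a<1$, we have $\Phi^*=a^{-2}>1$, and the problem is steep.
- For $a=1$, the only optimal approximate design is supported on $\{-1,1\}$. The problem is neither steep nor flat.
- For $a>1$, every measure with mean zero and variance at least one is optimal. The problem is flat.

Under the lattice assumption, this problem is tractable exactly when $a\le1$.

### 5.2 Nonlinear regression

In the Michaelis–Menten model, $f(0)=0$. In logistic regression with a nonzero nominal slope, $f(x)\to0$ as $x\to\infty$. Theorems 3(c) and 4 apply to both models.

The two-factor nonlinear example of Harman and Rosa (2023) has an intercept, and its other regressors are exponential polynomials. Every nontrivial combination of the latter is unbounded on $\mathbb R^2$, so Theorem 3(b) applies.

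### 5.3 Hard problems

For trigonometric regression of any order on $[-\pi,\pi]$, the uniform measure is optimal for all six standard criteria. These problems are flat.

Even in a steep problem, the perturbation cannot be omitted. Take $f(x)=x$ on $[-1,1]^2$. It is NP-complete to decide whether some $K$ of the given integers $a_1,\dots,a_l$ sum to zero. Put $\delta=c/(1+\sum_i a_i^2)$ with a small rational $c$. As candidates, take the rational unit vectors with angles $\theta_i=2\arctan(\delta a_i)$, together with $K$ copies of $(0,1)'$.

For a binary design of size $N=2K$, the eigenvalues of $M(d)$ are $(1\pm|\zeta|/N)/2$, where $\zeta=\sum_id_i\exp(2\mathrm i\theta_i)$ and the sum includes the copies. If the design selects a set $T$ of the first $l$ points, then
$$\big|\zeta-2(\#T-K)-4\mathrm i\delta\textstyle\sum_{i\in T}a_i\big|\le\delta .$$
Thus $|\zeta|\le\delta$ if $T$ is a zero-sum set of size $K$, and $|\zeta|\ge3\delta$ otherwise. A $D$-, $A$- or $E$-optimal design decides the instance.

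## 6 Discussion

For a fixed analytic model that is not flat, the hardness of exact optimal design is confined to configurations of candidate points that a small perturbation destroys. In flat problems, an optimal design must balance its information matrix to exponential precision, and the hardness survives randomization.

The results have several limitations. The degree of our polynomial bound is $O(rp+J)$, so we do not claim that the algorithm competes with mixed-integer solvers in practice. The running time is polynomial in $N$ rather than in $\log N$. The constraints (1) must be fixed before the perturbation, and the computed design is optimal for the perturbed points.

Two questions remain open. One is the smallest possible degree as a function of $m$. The other is whether branch and bound, applied to a compact mixed-integer formulation, has a similar guarantee on steep problems.

## Appendix A: The algorithm

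Here we describe the algorithm and prove Theorem 1. Let $\varepsilon$ be given by (3), and put $\eta=\varepsilon/4$.

**1. Rounding.** Compute $\hat h_i\in\eta\mathbb Z^p$ with $|\hat h_i-h(x_i)|\le\eta$. Put $\hat y(d)=N^{-1}\sum_id_i\hat h_i$. Then $|\hat y(d)-y(d)|\le\eta$ for every design of size $N$.

**2. The table.** Let $R_i$ be the $i$-th column of $R$. The *state* of a partial design $(d_1,\dots,d_i)$ is the integer vector
$$\sum_{j\le i}d_j\,\big(1,\ \hat h_j/\eta,\ R_j\big).$$
We consider only partial designs with at most $N$ trials, so there are at most $(N+1)(5N/\eta)^p(3nN)^J$ states. Let $T_i(\sigma)$ be the least cost of a partial design that has state $\sigma$ and respects the bounds $\underline d,\overline d$. Start from $T_0(0)=0$ and $T_0=+\infty$ elsewhere, and use
$$T_i(\sigma)=\min_{a}\Big\{aw_i+T_{i-1}\big(\sigma-a(1,\hat h_i/\eta,R_i)\big)\Big\},$$
where $a$ runs over the permitted values of $d_i$.

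A state $\sigma$ belongs to some permissible design exactly when its first coordinate is $N$, its last $J$ coordinates are at most $b$, and $T_n(\sigma)\le w_0$. These terminal states determine $\hat S=\hat y(\mathcal D)$. If there are none, print the empty list.

**3. Selection.** Keep the terminal states whose point of $\hat S$ lies in $E_{2\eta}(\hat S)$. For a given $v\in\mathcal U$ and a given second point of $\hat S$, checking (2) amounts to minimizing a convex piecewise linear function of $t$. This step takes polynomial time.

**4. Listing.** From each kept state, choose $d_n,d_{n-1},\dots,d_1$ by backtracking. Accept a choice only if the cost already incurred, plus the tabulated cost of the remaining state, is at most $w_0$. Every accepted choice extends to a permissible design. Hence each printed design requires $O(nN)$ table lookups.

The output is $\{d\in\mathcal D:\hat y(d)\in E_{2\eta}(\hat S)\}$. The Hausdorff distance between $\hat S$ and $y(\mathcal D)$ is at most $\eta$. By Lemma 2(a), the output contains every $d$ with $y(d)\in E_0(y(\mathcal D))$, and thus every $\rho$-exposed design. By the same lemma, every printed design satisfies $y(d)\in E_\varepsilon(y(\mathcal D))$.

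For every valid rounding, the running time is therefore at most a polynomial times $1+Z$. Lemma 3 completes the proof. ∎

## Appendix B: Proofs

**Proof of Lemma 1.** Let $\chi\ge0$ be a smooth function that equals one on $X$ and has compact support in the open box on which $f$ is analytic. Let $\mu_0$ be the image of the measure $\chi(x)\,dx$ under $h$.

We use the van der Corput estimate (Stein, 1993, Chapter VIII, Proposition 5). If a smooth phase $g$ satisfies $|\partial^\alpha g|\ge c$ on a ball, for a derivative of order $j\ge1$, and $\chi_1$ is smooth and supported in that ball, then
$$\int e^{\mathrm itg}\chi_1\,dx=O(t^{-1/j})\qquad(t\to\infty).$$
The bound is uniform over phases with bounded $C^{j+1}$ norm.

The set $h(X)$ affinely spans $\mathbb R^p$. For a unit vector $\zeta_0$, the analytic function $\zeta_0'h$ is therefore nonconstant, and at every point it has a nonzero derivative of some positive order. Cover the support of $\chi$ by finitely many balls, on each of which one such derivative stays away from zero. The same derivatives of $\zeta'h$ stay away from zero for all $\zeta$ near $\zeta_0$. A partition of unity and compactness of the unit sphere now give an integer $j_0$ such that the Fourier transform of $\mu_0$ satisfies
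$$|\hat\mu_0(\zeta)|\le C(1+\|\zeta\|)^{-1/j_0}\qquad\text{for all }\zeta\in\mathbb R^p.$$
For a polynomial $f$ of degree $e$, we may take $j_0=2e$.

Put $r=j_0p+1$. The law of each $h(x_j)$ is at most $\phi\mu_0$. Hence the law of $\sum_jt_jh(x_j)$ is at most $\phi^r$ times a measure with Fourier transform $\prod_j\hat\mu_0(t_j\zeta)$. Since $|t_j|\ge1$, this transform is bounded by the integrable function $C^r(1+\|\zeta\|)^{-r/j_0}$. Fourier inversion gives the claim. ∎

**Proof of Lemma 2.** Part (a) follows from the triangle inequality. Part (b) holds because passing to a subset cannot decrease the distance in (2).

For (c), fix $v\in\mathcal U$. Let $E^v\subset[-2,2]^p$ consist of the points of $E_\varepsilon(S)$ for which (2) holds with this $v$. For $y\in\mathbb R^p$, put $T_y=\{t\in[0,\rho]:y+tv\in E^v\}$. If $t_1<t_2$ belong to $T_y$, then
$$\rho(t_2-t_1)/2-\varepsilon\le\operatorname{dist}(y+t_2v,S)\le\varepsilon .$$
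Thus $T_y$ has diameter at most $4\varepsilon/\rho$. It is empty unless $y\in[-3,3]^p$. By Fubini's theorem,
$$\rho\operatorname{vol}E^v=\int\operatorname{vol}(T_y)\,dy\le6^p\cdot4\varepsilon/\rho .$$
It remains to sum over the at most $(3/\rho)^p$ elements of $\mathcal U$. ∎

**Proof of Lemma 3.** Write $h_i=h(x_i)$ and $S=y(\mathcal D)$. Let $\Gamma=\varepsilon\mathbb Z^p\cap[-2,2]^p$, so that $\#\Gamma\le(5/\varepsilon)^p$. For $z\in\Gamma$, let $\mathcal D_z$ consist of the designs counted by $Z$ with $|y(d)-z|\le\varepsilon$. Put $Y=\max_z\#\mathcal D_z$. Then $Z\le(5/\varepsilon)^pY$. We claim that
$$\Pr\big(Y>\Lambda^{Kr}\big)\le(5/\varepsilon)^p(2\Lambda^r)^{-K}\qquad\text{for all integers }K\ge1.\tag{5}$$

*Step 1: shattering.* Suppose that $\#\mathcal D_z>\Lambda^{Kr}$. Identify a design with the subset $\{(i,d_i):i\in\{1{:}n\}\}$ of a ground set of size $\Lambda$. By the Sauer–Shelah lemma, a family of more than $\sum_{j<Kr}\binom\Lambda j$ subsets shatters a set of size $Kr$; that is, its traces on that set include all subsets. This sum is at most $\Lambda^{Kr}$, so $\mathcal D_z$ shatters a set of size $Kr$.

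Some design contains the whole shattered set. The set therefore has the form $\{(i,a_i):i\in I\}$, where $\#I=Kr$ and $\sum_{i\in I}a_i\le N$. Split $I$ into consecutive blocks $I_1,\dots,I_K$ of size $r$. For each $j$, there is a design $d^{(j)}\in\mathcal D_z$ with
$$d^{(j)}_i=a_i\quad(i\in I\setminus I_j),\qquad b_i:=d^{(j)}_i\ne a_i\quad(i\in I_j).\tag{6}$$

*Step 2: reduction to thin sets.* Let $\mathcal D^{(j)}$ consist of all designs in $\mathcal D$ that take the values (6) on $I$. Define
$$u=\frac1N\sum_{i\in I}a_ih_i,\qquad g_j=\frac1N\sum_{i\in I_j}(b_i-a_i)h_i,\qquad S_j=\Big\{\frac1N\sum_{i\notin I}d_ih_i:\ d\in\mathcal D^{(j)}\Big\}.$$
Then $|u|\le1$, $S_j\subset[-1,1]^p$ and $y(\mathcal D^{(j)})=S_j+u+g_j$.

As $\mathcal D_z$ is nonempty, Lemma 2(a) gives $z\in E_{2\varepsilon}(S)$. The subset $y(\mathcal D^{(j)})$ of $S$ contains $y(d^{(j)})$, which is within $\varepsilon$ of $z$. By Lemma 2(b) and translation, $z-u-g_j\in E_{2\varepsilon}(S_j)$. Choose $z_0\in\Gamma$ within $\varepsilon$ of $z-u$. Then
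$$z_0-g_j\in E_{3\varepsilon}(S_j)\qquad\text{for all }j\in\{1{:}K\}.\tag{7}$$

*Step 3: the union bound.* We have shown that $Y>\Lambda^{Kr}$ implies (7) for some choice of $z_0$, $I$, $(a_i)$ and $(b_i)$ for which all $\mathcal D^{(j)}$ are nonempty. There are at most $(5/\varepsilon)^p\Lambda^{2Kr}$ such choices.

Fix one of them, and condition on the points $x_i$ with $i\notin I$. The sets $S_j$ are now deterministic, because $\mathcal D$ does not depend on the candidate points. The vectors $g_1,\dots,g_K$ are independent, and by Lemma 1 their densities are bounded by $\kappa N^p$. By Lemma 2(c) and (3), the probability of (7) is at most
$$\big(\kappa N^p\cdot12\cdot18^p\rho^{-p-2}\varepsilon\big)^K=(2\Lambda^{3r})^{-K}.$$
This proves (5). Consequently,
$$\mathbb EY\le\Lambda^r+\sum_{K\ge1}\Lambda^{(K+1)r}\Pr(Y>\Lambda^{Kr})\le2\Lambda^r(5/\varepsilon)^p,$$
and the lemma follows. ∎

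**Proof of Lemma 4.** Put $y=y(d)$ and $\delta=|z-y|$. The hypothesis gives $a<\delta\le1+|z|$. Let $v=(z-y)/\delta$ and $0<t\le\rho$, so that $t<\delta$. Every point within $ta/\delta$ of $y+tv$ has the form $(1-t/\delta)y+(t/\delta)\tilde z$ with $|\tilde z-z|\le a$. By convexity, the corresponding matrix has a smaller value of $\Psi$ than $M(d)$. Such a point is therefore not in $y(\mathcal D)$. Hence $\operatorname{dist}(y+tv,y(\mathcal D))\ge ta/\delta\ge\rho t$. ∎

**Proof of Lemma 5.** (a) Suppose that $\int H\,d\xi$ lies on the relative boundary of $\mathcal M$. Then some affine function $\psi$ vanishes there and is nonnegative and nonconstant on $\mathcal M$. It follows that $\psi(H(x))=0$ on the support of $\xi$, so this support is not $X$.

Conversely, a point of $\operatorname{ri}\mathcal M$ is a convex combination, with positive weights, of the information matrix of the uniform measure and another point of $\mathcal M$. It is thus attained by a design with support $X$.

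Finally, an optimal matrix in $\operatorname{ri}\mathcal M$ is a local minimizer of $\Phi$ on $\mathcal A$. By convexity it is a global one, so the problem is not steep.

(b) The matrix $M_*$ minimizes $\Phi$ on $\mathcal A$, so some subgradient of $\Phi$ at $M_*$ is orthogonal to $\mathcal V$. By the formula for the subdifferential of a maximum, or by differentiating $\Phi_D$, this subgradient is a negative multiple of a matrix $Q$ of the stated form. We have $Q\ne0$ because $\Phi^*>0$. Orthogonality to $\mathcal V$ means that $f'Qf$ is constant on $X$.

Let $M\in\mathcal M$ be nonsingular, and put $\Delta=M-M_*$. For $\Phi_{\mathfrak B}$, the identity
$$M^{-1}=M_*^{-1}-M_*^{-1}\Delta M_*^{-1}+M_*^{-1}\Delta M^{-1}\Delta M_*^{-1}$$
gives
$$\Phi(M)\ge\operatorname{tr}(WM^{-1})=\Phi^*+\operatorname{tr}(Q\Delta M^{-1}\Delta).$$
Since $\mathcal M$ is bounded, $M^{-1}\succeq cI_m$, and (4) follows.

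For $\Phi_D$, let $t_j\in(-1,C]$ be the eigenvalues of $M_*^{-1/2}\Delta M_*^{-1/2}$. They sum to zero, so
$$m\log\big(\Phi(M)/\Phi^*\big)=\sum_j\big(t_j-\log(1+t_j)\big)\ge c\sum_jt_j^2 .$$
This again implies (4). ∎

**Proof of Theorem 2(i) and (ii).** In the steep case, $\Phi<\Phi^*$ on a fixed ball in $\mathcal A$. Every exact design has criterion value at least $\Phi^*$. By Lemma 4, all optimal designs are $\rho$-exposed for a constant $\rho$, and Theorem 1 gives (i).

Now suppose that the problem is not flat. Let $\mathcal F$ be the convex set of optimal matrices, and take $M_*\in\operatorname{ri}\mathcal F$. By Lemma 5(a), $M_*$ lies on the relative boundary of $\mathcal M$. Hence there is an affine function $\psi$, nonconstant on $\mathcal M$, with $0\le\psi\le1$ on $\mathcal M$ and $\psi(M_*)=0$. Since $M_*\in\operatorname{ri}\mathcal F$, the function $\psi$ vanishes on all of $\mathcal F$.

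We use the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4). If $g_1,g_2$ are continuous subanalytic functions on a compact set, and $g_2$ vanishes wherever $g_1$ does, then $|g_1|\ge c|g_2|^\nu$ for some $c,\nu>0$. Apply it to $\Phi-\Phi^*$ and $\psi$ on the compact subanalytic set $\{M\in\mathcal M:\Phi(M)\le\Phi^*+1\}$. We obtain an integer $\nu\ge1$ and $c_1\in(0,1]$ such that
$$\Phi(M)\ge\Phi^*+c_1\psi(M)^\nu\qquad\text{for all }M\in\mathcal M .$$

Put $\psi_0=\min_i\psi(H(x_i))$. Every exact design has criterion value at least $\Phi^*+c_1\psi_0^\nu$. If $\psi_0>0$, then $\Phi$ is smaller than this value on a ball of radius $c\psi_0^\nu$ around $M_*$, because it is Lipschitz there. By Lemma 4, every optimal design is $c_2\psi_0^\nu$-exposed for a constant $c_2>0$.

The algorithm approximates $\psi_0$ until it finds a power of two $\rho\in[c_2\psi_0^\nu/4,\ c_2\psi_0^\nu]$, and it then applies Theorem 1. Complete enumeration is run in parallel to cover the null event $\psi_0=0$.

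It remains to bound $\psi_0$ from below. Suppose that $r$ independent copies of $x_i$ all satisfy $\psi(H(x))\le t$. Then the sum of their vectors $h(x)$ lies in a bounded slab of width $Ct$. By Lemma 1,
$$\Pr\big(\psi(H(x_i))\le t\big)^r\le C\phi^rt .$$
Hence, with probability at least $1-\delta/2$, we have $\psi_0\ge(c\delta/(n\phi))^r$. On this event $\rho\ge\rho_0$, where $\rho_0$ is deterministic and $1/\rho_0$ is polynomial in $n\phi/\delta$.

The time of the listing step is then at most the sum of the time bounds from Appendix A over all powers of two in $[\rho_0,1]$. This sum has polynomial expectation. Markov's inequality at level $\delta/2$ gives (ii). ∎

**Proof of Theorem 2(iii).** We use the worst-case to average-case reduction of Ajtai (1996), in the form due to Micciancio and Regev (2007) and Gentry et al. (2008).

> Let $l$, $\beta$ and a prime $q$ be polynomially bounded in $s$, with $q/(\beta\sqrt{s\log s})\to\infty$. Suppose that an oracle, given a uniformly random matrix $A_0\in\mathbb Z_q^{s\times l}$, finds with inverse-polynomial probability a nonzero $z\in\mathbb Z^l$ such that $A_0z\equiv0\pmod q$ and $\|z\|\le\beta$. Then SIVP in dimension $s$ can be approximated within $\beta\sqrt s\,(\log s)^{O(1)}$ in the worst case, in randomized polynomial time with this oracle.

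We construct such an oracle in four steps. Let $M_*\in\operatorname{ri}\mathcal M$ be an optimal matrix.

*Step 1: good designs nearly solve a linear equation.* Choose $u\ne0$ with $uu'\preceq Q$, where $Q$ is given by Lemma 5(b). The vector $H(x)u=f(x)\,(f(x)'u)$ is not constant on $X$. Otherwise it would equal $M_*u\ne0$, and all $f(x)$ would be parallel, contrary to $m\ge2$.

Thus some coordinate $\ell(M)$ of $(M-M_*)u$ is a nonconstant affine function on $\mathcal M$. Put $\lambda(x)=\ell(H(x))$. By (4), every design of size $N$ satisfies
$$\Big|\sum_id_i\lambda(x_i)\Big|=N|\ell(M(d))|\le CN\sqrt{\Phi(M(d))-\Phi^*}.\tag{8}$$

*Step 2: the distribution $\mu$.* There are finitely many points $z_j\in X$ such that $M_*$ is interior, relative to $\mathcal A$, to the convex hull of the $H(z_j)$. This property survives small changes of these matrices within $\mathcal A$. As $\lambda$ is analytic and nonconstant, we may assume that each $z_j$ is interior to $X$ and that $\nabla\lambda(z_j)\ne0$.

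Near $z_j$, the function $\lambda$ and $k-1$ of the original coordinates form an analytic chart. For every small $\tau>0$, we therefore obtain integers $n_j$ and maps $\Theta_j:[0,1]^k\to X$ with
$$\lambda(\Theta_j(\theta))=\tau(n_j+\theta_1).\tag{9}$$
Each $\Theta_j$ is an analytic diffeomorphism on a neighbourhood of the cube, and its image shrinks to $z_j$ as $\tau\to0$.

Fix $\tau$ so small that $M_*=\sum_j\alpha_j\int H(\Theta_j(\theta))\,d\theta$ for some probabilities $\alpha_j$. Let $\mu$ be the law of $\Theta_j(\theta)$, where $j$ is drawn with probabilities $\alpha_j$ and $\theta$ is independent and uniform. Then $\mu$ has a bounded density and $\int H\,d\mu=M_*$.

*Step 3: a nearly perfect design exists.* The vectors $Y_i=h(x_i)-\pi(M_*)$ are independent, identically distributed, bounded and centred. By Lemma 1, a sum of at least $r$ of them has a density bounded by a constant. In particular, their covariance matrix is nonsingular.

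Under these conditions, the density of $N^{-1/2}\sum_{i\le N}Y_i$ converges uniformly to a normal density (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). For $\delta=2^{-N/(2p)}$ and large $N$, it follows that
$$\Pr\Big(\Big|\sum_{i\le N}Y_i\Big|\le\delta\Big)\ge c\,\delta^pN^{-p/2}.$$

Let $V$ count the $N$-element sets $T\subset\{1{:}2N\}$ with $|\sum_{i\in T}Y_i|\le\delta$. Put $\omega=\binom{2N}N\delta^p\ge2^{N/2}$. Then $\mathbb EV\ge c\,\omega N^{-p/2}$.

If $\#(T_1\setminus T_2)\ge r$, conditioning on the common terms shows that both sets are counted with probability at most $C\delta^{2p}$. For each $T_1$, at most $(2N)^{2r}$ sets $T_2$ violate this condition. Hence
$$\mathbb EV^2\le C\omega^2+C(2N)^{2r}\omega\le C\omega^2,$$
and so $\Pr(V>0)\ge(\mathbb EV)^2/\mathbb EV^2\ge cN^{-p}$.

The $n$ candidates form $N^{p+1}$ independent blocks of size $2N$. With probability at least $1-e^{-cN}$, some binary design therefore satisfies $|y(d)-\pi(M_*)|\le\delta$, and its criterion value is at most $\Phi^*+C\delta$. On this event, (8) shows that every design within $2^{-N}$ of the optimum satisfies
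$$\Big|\sum_id_i\lambda(x_i)\Big|\le CN2^{-N/(4p)}.\tag{10}$$

*Step 4: the reduction.* Let $N=s^2$, $\beta=s^3$ and $l=n+s$, and let $q\in[s^4,2s^4]$ be prime. Write the random matrix as $A_0=(A_1,A_2)$ with $A_2$ square. With probability at least $1/2$, the matrix $A_2$ is invertible modulo $q$. Conditionally on this, $A=A_2^{-1}A_1$ is uniform. Represent its entries in $\{0,\dots,q-1\}$, and put
$$a_i=\sum_{j=1}^sA_{ji}\,q^{j-1},\qquad i\in\{1{:}n\}.$$
The numbers $a_i$ are independent and uniform on $\{0,\dots,q^s-1\}$.

Generate $x_i$ as in Step 2, using $\theta_1=(a_i+u_i)/q^s$ with independent uniform $u_i\in[0,1)$. These points are independent with law $\mu$. Run the assumed algorithm on them. With inverse-polynomial probability, its list contains a design $d$ satisfying (10).

Since $q^s=2^{O(s\log s)}$, the right-hand side of (10) is at most $\tau q^{-s}$ for large $s$. By (9), the number $\sum_id_i(a_i+u_i)$ is then within one of a multiple of $q^s$. As $0\le\sum_id_iu_i\le N$, there is an integer $v_1$ with $|v_1|\le N+1$ and
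$$\sum_{j=1}^s(Ad)_j\,q^{j-1}+v_1\equiv0\pmod{q^s}.$$
Define the carries $v_{j+1}=((Ad)_j+v_j)/q$ for $j\in\{1{:}s\}$. By induction on $j$, they are integers, and
$$|v_{j+1}|\le\frac{N(q-1)+N+1}{q}\le N+1 .$$
For $v=(v_1,\dots,v_s)'$, we have $Ad+v\equiv0\pmod q$, and therefore $A_1d+A_2v\equiv0\pmod q$. The vector $(d',v')'$ is nonzero and has norm at most $N+\sqrt s\,(N+1)\le\beta$. We find it by testing each listed design, taking for $v$ the least absolute residues of $-Ad$.

Finally, an algorithm that runs for $t$ steps requests at most $t$ digits of any number. Each $f\circ\Theta_j$ is represented on the cube by finitely many geometrically convergent Taylor series. A circuit of size polynomial in $t$ can therefore evaluate it within $2^{-t}$ from $O(t)$ digits of $\theta$. The Taylor coefficients, the probabilities $\alpha_j$ and the constants used by the algorithm are stored in the circuit to polynomially many digits. Truncating the $\alpha_j$ changes the success probability by an exponentially small amount.

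This gives the required oracle as a polynomial-size circuit. The resulting approximation factor is $s^{7/2}(\log s)^{O(1)}\le s^4$. ∎

**Proof of Theorem 3.** (a) Suppose that the problem is not steep. For these three criteria, the matrix $Q$ of Lemma 5(b) is positive definite. Hence $f(X)$ lies on an ellipsoid centred at the origin.

(b) Suppose again that the problem is not steep. By analytic continuation, $f'Qf$ is constant on $\mathbb R^k$. Write $Q=\sum_ju_ju_j'$. Each $u_j'f$ is bounded and hence constant. By linear independence of the components of $f$, the matrix $Q$ is a positive multiple of $e_1e_1'$. This is impossible for $D$-, $A$- and $I$-optimality.

For the other three criteria, $\mathfrak B$ consists of vectors, and $W=M_*QM_*$ has its range spanned by $M_*e_1$. Some $v\in\mathfrak B$ with $v'M_*^{-1}v=\Phi^*$ is thus a multiple of $M_*e_1$. Since $(M_*)_{11}=1$, we have $v=v_1M_*e_1$, and so $\Phi^*=v_1^2$.

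For $G$-optimality, $v_1=1$, which contradicts $\Phi^*=m\ge2$. For $MV$- and $E$-optimality, $v_1^2\le1$ and $\Phi^*\ge(M_*^{-1})_{11}\ge1$, so $\Phi^*=1$.

(c) If $0\in\mathcal A$, then $2M_*\in\mathcal A$ and $\Phi(2M_*)=\Phi^*/2$. Every affine equation satisfied by $H$ on $X$ persists under analytic continuation, and $\mathcal A$ is closed. This proves the last statement. ∎

**Proof of Theorem 4.** If $0\in\mathcal A$, then $\mathcal V=\mathcal A$ contains the positive definite information matrix of the uniform measure. Let $\Delta$ be its positive multiple with $|\pi(\Delta)|=1$. Choose a constant $\rho$ such that $\Delta+F\succ0$ for all $F\in\mathcal V$ with $|\pi(F)|\le\rho$.

For $t>0$, every matrix in $\mathcal A$ whose coordinates are within $\rho t$ of $y(d)+t\pi(\Delta)$ strictly dominates $M(d)$. Every admissible design is therefore $\rho$-exposed, and Theorem 1 applies. ∎
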